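\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{The bit complexity of single-pass low-rank compression of high-dimensional data with deterministic and randomized sketches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A simulation that produces $m$ snapshots of dimension $n$ is often compressed in situ, by building a rank-$k$ factorization while each snapshot is seen once. The memory needed for this has been known only up to the size of a machine word. In this work it is determined in bits, up to constant factors. Memory is the state carried from one snapshot to the next. The target is a squared Frobenius error of at most $1+\epsilon$ times the optimum plus $4^{-b}$ times the squared norm of the data, where $\epsilon\le 1/100$ and $b\ge\log_2(1/\epsilon)$. When $m$ and $n$ exceed a fixed polynomial in $k$, $b$ and $1/\epsilon$, the optimal memory of a randomized algorithm is $\Theta(k(m+n)(b+\epsilon^{-1}))$ bits. If in addition $m\le n$, the optimal memory of a deterministic algorithm is $\Theta(kn(b+\epsilon^{-1}\log m))$ bits. In this range a rounded form of frequent directions is therefore optimal among deterministic methods, and at fixed accuracy randomization saves a factor of order $\log m$. The deterministic obstruction is present even at rank one. With $o(n\log m)$ bits and $m,n$ large, every deterministic algorithm loses $99\%$ of the energy of some matrix that has $99\%$ of its energy in a single mode.
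\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

The output of a time-dependent or parametric simulation may be arranged as a matrix $A\in\R^{m\times n}$ whose rows $a_1^T,\dots,a_m^T$ are snapshots of the solution. When $A$ is too large to store and the simulation is too expensive to repeat, the matrix must be compressed as its rows arrive. A common choice is a product of two factor matrices of inner dimension $k$. The benchmark is then the truncated singular value decomposition (SVD) $A_k$, which is the best approximation of rank $k$.

Dunton and Doostan~\cite{dd} compute such factorizations in one pass from deterministic coarse grid sketches. After the pass, they send the factors to lossy floating-point compressors. On turbulence data this second step raises the compression factor from $25$ to more than $100$, so most of the bits in the factors are unnecessary. During the pass, however, the sketches are held at full precision. Two questions follow. Can the whole computation be carried out in about as many bits as the compressed result occupies? And does it matter whether the sketch is deterministic or randomized?

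To make these questions precise, an approximation $\hat A$ of rank at most $k$ is required to satisfy
\begin{equation}
\label{eq:goal}
\|A-\hat A\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2+4^{-b}\|A\|_F^2 .
\end{equation}
The parameter $\epsilon$ controls the sub-optimality, and $b$ is the number of bits of relative accuracy requested. Without the last term, a matrix of rank $k$ would have to be stored exactly.

Existing upper bounds are stated in machine words. Randomized linear sketches, analyzed in the streaming model by Clarkson and Woodruff~\cite{cw}, achieve the factor $1+\epsilon$ with $O(k(m+n)/\epsilon)+\mathrm{poly}(k/\epsilon)$ words~\cite{bwz}. Related methods are applied to simulation data in~\cite{tyuc,lbd}. The deterministic frequent directions algorithm~\cite{liberty,glpw} finds the right factor with $O(kn/\epsilon)$ words. A word has at least logarithmically many bits in these results. Recent work also reduces the storage of streaming coresets by encoding their rows relative to another summary~\cite{wwxz}.

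The corresponding lower bounds for row streams are stated in bits. They are $\Omega(km/\epsilon)$ when both factors are required~\cite{cw}, and $\Omega(kn/\epsilon)$ for the right factor alone~\cite{woodruff}. They leave a gap of one word size, and they do not distinguish deterministic from randomized algorithms. For the scalar analogue of the problem, finding frequent items, the corresponding gap was closed in~\cite{bdw} for randomized algorithms and in~\cite{wang} for deterministic ones. The latter work concerns counters that must each be accurate. Here only the Euclidean error over $n$ coordinates is controlled, and a different argument is used.

\subsection{Contribution of this work}

This work closes the gap for large matrices, with $m\le n$ in the deterministic case. The exact ranges are given in Corollary~\ref{cor:main}.

First, a randomized algorithm is presented that attains \eqref{eq:goal} with $O(k(m+n)(b+1/\epsilon))$ bits plus a lower-order term. For fixed $\epsilon$, this is within a constant factor of what is needed merely to store the answer. Its core is a compressor that encodes each snapshot once. It combines online ridge leverage score sampling~\cite{cmp,bdm} with unbiased rounding, as used for gradient compression~\cite{qsgd}. The analysis rests on an inequality for the expected inverse of the sampled Gram matrix, which tolerates coarse rounding and needs no logarithmic oversampling.

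Second, every deterministic algorithm is shown to need $\Omega((kn/\epsilon)\log(m\epsilon/k))$ bits, even if it returns only the right factor. The proof turns any deterministic algorithm with less memory into a stream of nearly identical blocks whose common value is independent of the final state. It uses a multiscale chain rule for information, in the spirit of work on the coin problem~\cite{bgw}, together with Marton's transportation inequality~\cite{marton}. A rounded form of frequent directions that also produces the left factor gives the matching upper bound.

Section~\ref{sec:model} defines the model. Sections~\ref{sec:rand} and~\ref{sec:det} present the randomized and deterministic algorithms. Section~\ref{sec:lower} states the lower bounds and summarizes the results. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} lists what remains open.

\section{Single-pass compressors}
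\label{sec:model}

\begin{definition}
A \emph{compressor with $S$ bits} has one of at most $2^S$ states after each snapshot. It knows $m,n,k,\epsilon,b$ and the index of the current snapshot. Its next state depends on the present state, the new snapshot and, if it is randomized, fresh random bits. From the final state it outputs a matrix $\hat A$ of rank at most $k$ in factored form. A deterministic compressor is \emph{accurate} if \eqref{eq:goal} holds for every input. A randomized compressor is accurate if \eqref{eq:goal} holds with probability at least $9/10$ for every fixed input.
\end{definition}

Arithmetic within one update is exact, and its temporary storage is not counted. Inputs have integer entries with at most $2^{m+n}$ binary digits. This covers floating-point data after scaling, and it ensures that the exponent of a scale factor costs $O(m+n)$ bits. Unless stated otherwise, $b$ is an integer and
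\begin{equation}
\label{eq:standing}
0<\epsilon\le\frac1{100},\qquad \log_2\frac1\epsilon\le b\le n,\qquad \min(m,n)\ge\frac{C_0k}{\epsilon},\qquad r:=k\Big(b+\frac1\epsilon\Big),
\end{equation}
where $C_0$ is a sufficiently large absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The symbol $\preceq$ denotes the semidefinite order.

\emph{Stochastic rounding with step $h$} moves each coordinate of a vector to one of the two nearest multiples of $h$, independently and without bias. The error has mean zero, covariance at most $h^2I$, and entries of magnitude at most $h$. With a prefix code for the integers, a rounded coordinate $y$ costs $O(1+\ln(1+y^2/h^2))$ bits.

The cost of storing a matrix $Y$ at tolerance $\theta>0$ is measured by
\begin{equation}
\rho(Y,\theta)=\ln\det(I+Y^TY/\theta)=\sum_i\ln(1+\sigma_i(Y)^2/\theta).
\end{equation}
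This is an increasing, concave and subadditive function of $Y^TY$, and it is at most $\|Y\|_F^2/\theta$. In particular,
\begin{equation}
\label{eq:rhopert}
\rho(Y+E,\theta)\le2\rho(Y,\theta)+2\|E\|_F^2/\theta .
\end{equation}
The following lemma describes the usual offline procedure of truncating an SVD and quantizing its factors.

\begin{lemma}
\label{lem:code}
Let $Y\in\R^{p\times n}$ and $\rho=\rho(Y,\theta)$. There is a matrix $\tilde Y$ of rank at most $2\rho$, determined by $\theta$ and $O((p+n)(1+\rho))$ bits, such that $\|Y-\tilde Y\|_2^2\le C\theta$ and $\|Y-\tilde Y\|_F^2\le C\theta\rho$.
\end{lemma}
\begin{proof}
See Section~\ref{sec:proofrand}.
\end{proof}

\section{Randomized compression algorithms}
\label{sec:rand}

Applying Lemma~\ref{lem:code} after every snapshot would accumulate $m$ rounding errors. The single-pass quantizer SPQ (Algorithm~\ref{alg:spq}) avoids this by never changing what it has written. It builds a dictionary of rescaled and rounded snapshots $x_t$. A snapshot that the dictionary explains well is stored through its ridge regression on the dictionary. A snapshot joins the dictionary with a probability that measures how poorly it is explained.

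\begin{algorithm}[t]
\caption{SPQ with tolerance $\theta$}
\label{alg:spq}
\begin{algorithmic}[1]
\State $N_0\gets\theta I$; \quad $h\gets\sqrt{\theta/(10(m+n))}$
\For{$t=1,\dots,m$}
\State let $Q$ denote stochastic rounding with step $h$ in an orthonormal eigenbasis of $N_{t-1}$
\State $q_t\gets a_t^TN_{t-1}^{-1}a_t$; \quad $p_t\gets\min(1,q_t)$
\State with probability $p_t$, \emph{keep} the snapshot and write $x_t\gets Q(a_t/\sqrt{p_t})$; otherwise $x_t\gets0$
\State if $q_t<1$, write $\hat a_t\gets Q(a_t-\theta N_{t-1}^{-1}a_t)$; otherwise $\hat a_t\gets x_t$
\State $N_t\gets N_{t-1}+x_tx_t^T$
\EndFor
\end{algorithmic}
\end{algorithm}

The eigenbasis is chosen by a fixed rule, and two flag bits per snapshot record which cases occurred. Hence $N_t$ can be rebuilt from the bits already written and is not stored separately. The vector $a_t-\theta N_{t-1}^{-1}a_t$ vanishes on the eigenspace of $N_{t-1}$ with eigenvalue $\theta$. Those coordinates are not written, and $\hat a_t$ lies in the span of the dictionary.

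\begin{theorem}
\label{thm:spq}
Let $A\in\R^{m\times n}$ and $\theta>0$ be arbitrary, and let $A^\circ$ have the rows $\hat a_t^T$ produced by SPQ. Then
\begin{equation}
\E\,(A-A^\circ)^T(A-A^\circ)\preceq5\theta I .
\end{equation}
For every $u\ge1$, SPQ writes $O((m+n)(\rho(A,\theta)+u))$ bits with probability at least $1-2e^{-u}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofspq}.
\end{proof}

Thus every fixed linear quantity of interest $Av$ with $\|v\|_2=1$ is recovered with expected squared error at most $5\theta$, summed over all snapshots. The storage has the same order as the bound for the offline code in Lemma~\ref{lem:code}.

\subsection{A fixed-rank algorithm}

The tolerance appropriate to \eqref{eq:goal} is
\begin{equation}
\label{eq:thetaA}
\theta_A=\big(\epsilon\|A-A_k\|_F^2+4^{-b}\|A\|_F^2\big)/k ,
\end{equation}
which is not known in advance. The procedure ADAPT in Algorithm~\ref{alg:svd} raises the tolerance geometrically whenever memory fills. It moves finished work into an archive $Y$, so that the errors from recoding form a geometric series.

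SPQ-SVD runs two independent copies of ADAPT. The first supplies a subspace that contains a good right factor, and a small sketch $H$ selects that factor. The second supplies the left factor. In the algorithm, $\Gamma\ge4$ is a large absolute constant and $M=1000r$. The matrix $\Omega\in\R^{n\times q}$ has four-wise independent entries $\pm q^{-1/2}$, where $q=\lceil Cr^3\rceil$. It is stored through a seed of $O(\log(nq))$ bits.

\begin{algorithm}[t]
\caption{SPQ-SVD}
\label{alg:svd}
\begin{algorithmic}[1]
\Procedure{ADAPT}{}
\State $\theta\gets$ largest power of $\Gamma$ not exceeding $4^{-b}/k$; \quad $Y\gets$ empty matrix; \quad start a run of SPQ
\For{$t=1,\dots,m$}
\State pass $a_t$ to the current run
\If{$\ln\det(N/\theta)+\sum_ip_i>M$ for the current run}
\State append the rows $\hat a_i^T$ and $x_i^T$ of this run to $Y$
\State $\theta\gets$ least power $\theta'>\theta$ of $\Gamma$ with $\rho(Y,\theta')\le M$
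\State replace $Y$ by its code from Lemma~\ref{lem:code}; \quad start a new run with tolerance $\theta$
\EndIf
\EndFor
\State \Return $Y$ with the rows of the last run appended
\EndProcedure
\Procedure{SPQ-SVD}{}
\State in one pass, run two independent copies of ADAPT and accumulate $H\approx\Omega^TA^TA\Omega$
\State $W\gets$ orthonormal basis of the row space of the first output, enlarged to at least $k$ columns
\State $R\gets(W^T\Omega)^+$; \quad $V\gets W\cdot(k\text{ leading eigenvectors of }R^THR)$
\State $\tilde A\gets$ rows of the second output that represent $\hat a_1,\dots,\hat a_m$
\State \Return the factors $\tilde AV$ and $V^T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:rand}
Assume \eqref{eq:standing}. When run with parameters $\epsilon/C$ and $b+C$, SPQ-SVD is an accurate randomized compressor with $O\big((m+n)r+r^7\log(mn)\big)$ bits.
\end{theorem}
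\begin{proof}
See Section~\ref{sec:proofrand}.
\end{proof}

The second term pays for $H$ and plays the role of the term $\mathrm{poly}(k/\epsilon)$ in~\cite{bwz}. It is absorbed by the first term when $m+n\ge r^7$. Its exponent has not been optimized.

\section{A deterministic compression algorithm}
\label{sec:det}

Algorithm~\ref{alg:fd} is frequent directions~\cite{liberty,glpw} with two additions. A left factor is carried along, as in the incremental SVD~\cite{brand}, and both factors are rounded after each snapshot. Only the leading $k$ modes receive the $b$ extra bits.

\begin{algorithm}[t]
\caption{Rounded two-factor frequent directions}
\label{alg:fd}
\begin{algorithmic}[1]
\State $\ell\gets k+\lceil k/\epsilon\rceil$; \quad $\eta\gets\epsilon/(8m)$; \quad $B\gets0_{\ell\times n}$; \quad $U\gets$ empty matrix with $\ell$ columns
\For{$t=1,\dots,m$}
\State compute the thin SVD $[B;a_t^T]=O\Sigma V^T$; \quad $\delta_t\gets\sigma_{\ell+1}^2$
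\State choose diagonal $\Phi,\Psi\succeq0$ with $\Phi^2+\Psi^2=I$, $\Psi\Sigma=\sqrt{\delta_t}\,I$ and $\Phi_{\ell+1,\ell+1}=0$
\State $U'\gets\diag(U,1)O\Phi$ and $B'\gets\Phi\Sigma V^T$, without the last (zero) column and row, respectively
\State $\tau_t\gets$ least power of two that is at least $\|B'-B'_k\|_F+2^{-b}(\|B'\|_F+1)$
\State $B\gets B'$ rounded to the nearest multiples of $\eta\tau_t/\sqrt{\ell n}$
\State $U\gets U'$ rounded likewise, with step $2^{-b}\eta/\sqrt{\ell m}$ in the first $k$ columns and $\eta/\sqrt{\ell m}$ elsewhere
\EndFor
\State \Return $UB\hat V$ and $\hat V^T$, where $\hat V$ holds the $k$ leading right singular vectors of $B$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:det}
Assume \eqref{eq:standing}. When run with parameter $\epsilon/C$, Algorithm~\ref{alg:fd} is an accurate deterministic compressor with $O\big(k(m+n)(b+\epsilon^{-1}\log m)\big)$ bits.
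\end{theorem}
\begin{proof}
See Section~\ref{sec:proofdet}.
\end{proof}

The factor $\log m$ consists of guard bits against $m$ accumulated rounding errors. The next section shows that no deterministic method can dispense with them.

\section{Lower bounds}
\label{sec:lower}

\begin{theorem}
\label{thm:detlower}
\begin{enumerate}
\item[(i)] Under \eqref{eq:standing}, every accurate deterministic compressor has at least $c\,(kn/\epsilon)\log(m\epsilon/k)$ bits.
\item[(ii)] For every $\gamma\in(0,1)$ there are $c_\gamma,C_\gamma>0$ with the following property. If $\min(m,n)\ge C_\gamma k$, then every deterministic compressor with at most $c_\gamma kn\log(m/k)$ bits has an input $A\ne0$ for which
\[
\|A-A_k\|_F^2\le\gamma\|A\|_F^2\qquad\text{and}\qquad\|A-\hat A\|_F^2\ge(1-\gamma)\|A\|_F^2 .
\]
\end{enumerate}
Both statements hold for inputs with integer entries of magnitude at most $\log_2m$. They also hold if the compressor outputs only an orthogonal projector $P$ of rank at most $k$ and is credited with $\hat A=AP$.
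\end{theorem}
\begin{proof}
See Section~\ref{sec:proofdetlower}.
\end{proof}

Frequent directions stores $\Theta(k/\epsilon)$ vectors of length $n$. By part (i), any deterministic sketch of that size and accuracy needs on average $\Omega(\log(m\epsilon/k))$ bits per entry, however it is encoded.

\begin{remark}
Theorem~\ref{thm:detlower} is a worst-case statement, and its hard inputs are not claimed to solve any differential equation. It does not conflict with the bounds of~\cite{dd}, which depend on how well a coarse grid represents the data.
\end{remark}

The remaining lower bound is essentially that of~\cite{cw,woodruff}, combined with a counting argument. A proof is included because \eqref{eq:goal} has an additive term.

\begin{theorem}
\label{thm:randlower}
Under \eqref{eq:standing}, every accurate randomized compressor has at least $c(m+n)r$ bits.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proofrandlower}.
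\end{proof}

\subsection{Summary of results}

Theorems~\ref{thm:rand}, \ref{thm:det}, \ref{thm:detlower} and~\ref{thm:randlower} give the following, which Table~\ref{tab:summary} compares with earlier work.

\begin{corollary}
\label{cor:main}
Assume \eqref{eq:standing}. If $m+n\ge r^7$, the least number of bits of an accurate randomized compressor is $\Theta\big(k(m+n)(b+\epsilon^{-1})\big)$. If $(k/\epsilon)^2\le m\le n$, the least number of bits of an accurate deterministic compressor is $\Theta\big(kn(b+\epsilon^{-1}\log m)\big)$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Sketch & Earlier upper bound & Earlier lower bound & This work (bits)\\
\hline
Randomized & $O(kn/\epsilon)$ words~\cite{bwz} & $\Omega(kn/\epsilon)$ bits~\cite{woodruff} & $\Theta(kn(b+\epsilon^{-1}))$\\
Deterministic & $O(kn/\epsilon)$ words~\cite{glpw} & $\Omega(kn/\epsilon)$ bits~\cite{woodruff} & $\Theta(kn(b+\epsilon^{-1}\log m))$\\
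\hline
\end{tabular}
\caption{Memory of single-pass compression for $(k/\epsilon)^2\le m\le n$ and $n\ge r^7$. The earlier results have no additive error term. The earlier deterministic algorithm returns the right factor only.}
\label{tab:summary}
\end{table}

\section{Proofs of main theoretical results}
\label{sec:proofs}

Three standard estimates from random matrix theory are used; see~\cite{vershynin}. Let $G$ be a $p\times n$ matrix with independent centered entries in $[-1,1]$. Then $\E\|G\|_2\le C(\sqrt p+\sqrt n)$. If the entries are uniform signs and $n\ge Cp$, then $\|G\|_2^2\le2n$ with probability at least $9/10$. For uniform signs and any fixed matrix $J$, Chevet's inequality gives
\begin{equation}
\label{eq:chevet}
\E\|JG\|_2^2\le C\big(n\|J\|_2^2+\|J\|_F^2\big).
\end{equation}
Mutual information $\mathcal I$ is measured in nats.

\subsection{Proof of Theorem~\ref{thm:spq}}
\label{sec:proofspq}

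Let $\E_t$ denote expectation conditional on everything before snapshot $t$. A kept snapshot gives $x_t=a_t/\sqrt{p_t}+\xi_t$, where $\xi_t$ is centered and $\|\xi_t\|_2^2\le nh^2\le\theta/10$. Thus $\xi_t^TF^{-1}\xi_t\le1/10$ whenever $F\succeq\theta I$.

\begin{lemma}
\label{lem:step}
If $F\succeq N_{t-1}$ is determined before snapshot $t$ is processed, then
\[
\E_t(F+x_tx_t^T)^{-1}\preceq\big(F+\tfrac13a_ta_t^T\big)^{-1}.
\]
\end{lemma}
\begin{proof}
Assume $a_t\ne0$ and let $f=a_t^TF^{-1}a_t\le q_t$. Then $f/p_t\le\max(1,f)\le1+f$. Fix a vector $y$. The Cauchy--Schwarz inequality, applied conditionally on the snapshot being kept, gives
\[
\E_t\frac{(y^TF^{-1}x_t)^2}{1+x_t^TF^{-1}x_t}\ge p_t\,\frac{(y^TF^{-1}a_t)^2/p_t}{1+f/p_t+1/10}\ge\frac{(y^TF^{-1}a_t)^2}{3+f}.
\]
The claim follows from the Sherman--Morrison formula.
\end{proof}

Let $g_t=\ln\det(N_t/\theta)$ and $\pi_t=\sum_{i\le t}p_i$, and let $s_t$ be the number of snapshots kept up to time $t$.

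\begin{lemma}
\label{lem:size}
At every time $t$, one has $s_t\le5g_t$, the number of bits written is $O((m+n)(1+g_t+\pi_t))$, and
\begin{equation}
\label{eq:frob}
\sum_{i\le t}\|a_i-\hat a_i\|_2^2\le2\theta(\pi_t+s_t).
\end{equation}
Moreover, $g_m+\pi_m\le12\rho(A,\theta)+23u$ with probability at least $1-2e^{-u}$.
\end{lemma}
\begin{proof}
Let $\bar q_i=\max(1,q_i)$. A kept snapshot has $x_i^TN_{i-1}^{-1}x_i\ge(\bar q_i^{1/2}-10^{-1/2})^2\ge\bar q_i/4$. Hence
\begin{equation}
\label{eq:incr}
g_i-g_{i-1}\ge\ln(1+\bar q_i/4)\ge\ln(5/4),
\end{equation}
which gives $s_t\le5g_t$.

Let $\mu_j\ge\theta$ be the eigenvalues of $N_{i-1}$, and write the coordinates of a vector $y$ in the eigenbasis as $y_j=\sqrt{\mu_j}z_j$. Then $\|z\|_2^2=y^TN_{i-1}^{-1}y$ and
\[
\sum_j\ln(1+y_j^2/h^2)\le g_{i-1}+\sum_j\ln\big(1+10(m+n)z_j^2\big).
\]
If $q_i<1$, the vector rounded to form $\hat a_i$ has $\|z\|_2^2\le p_i$, and at most $s_{i-1}$ of its coordinates are written. It costs $O(1+g_t+(m+n)p_i)$ bits. A kept vector has $\|z\|_2^2=\bar q_i$. By concavity it costs $O(g_t+m+n+n\ln\bar q_i)$ bits, which is $O(g_t+(m+n)(g_i-g_{i-1}))$ by \eqref{eq:incr}. Summing over at most $m$ snapshots proves the bit count.

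If $q_i<1$, then $\|\theta N_{i-1}^{-1}a_i\|_2^2\le\theta p_i$, so $\|a_i-\hat a_i\|_2^2\le2\theta p_i+2s_th^2$. There are at most $s_t$ other snapshots, and each has squared error at most $nh^2$. This proves \eqref{eq:frob}.

For the last claim, let $F_t=N_t+\sum_{i>t}a_ia_i^T$. With $F=F_{t-1}-a_ta_t^T$ and $f=a_t^TF^{-1}a_t$,
\[
\E_t\det F_t\le(1+f+p_t/10)\det F\le e^{p_t/10}\det F_{t-1}.
\]
Therefore $\E e^{g_m-\pi_m/10}\le e^{\rho}$, where $\rho=\rho(A,\theta)$. By \eqref{eq:incr}, $\E_te^{-(g_t-g_{t-1})}\le1-p_t/5$, and therefore $\E e^{\pi_m/5-g_m}\le1$. By Markov's inequality, with probability at least $1-2e^{-u}$ both $g_m\le\rho+u+\pi_m/10$ and $\pi_m/5\le g_m+u$ hold. These give $\pi_m\le10\rho+20u$ and $g_m\le2\rho+3u$.
\end{proof}

The storage bound of Theorem~\ref{thm:spq} follows. For the error bound, suppose $q_t<1$. Lemma~\ref{lem:step} with $F=N_{t-1}$ gives
\[
\E_t(N_{t-1}^{-1}-N_t^{-1})\succeq\tfrac14N_{t-1}^{-1}a_ta_t^TN_{t-1}^{-1}.
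\]
The vector $a_t-\hat a_t$ equals $\theta N_{t-1}^{-1}a_t$ plus a centered rounding error, so
\[
\E_t(a_t-\hat a_t)(a_t-\hat a_t)^T\preceq4\theta^2\,\E_t(N_{t-1}^{-1}-N_t^{-1})+h^2I .
\]
This also holds when $q_t\ge1$, since then only the rounding error is present. The sum over $t$ telescopes to at most $(4\theta+mh^2)I\preceq5\theta I$. \qed

\subsection{Proof of Theorem~\ref{thm:rand}}
\label{sec:proofrand}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $U\Sigma V^T$ be the part of the SVD of $Y$ with $\sigma_i^2\ge\theta$. Its rank $j$ is at most $\rho/\ln2$. The remainder has squared spectral norm at most $\theta$ and squared Frobenius norm at most $\theta\rho/\ln 2$. Round the $\sigma_i$ to the nearest multiples of $\sqrt\theta$, obtaining $\tilde\Sigma\succeq\sqrt\theta I$. Round $U\tilde\Sigma$ and $V\tilde\Sigma$ stochastically with steps $\sqrt{\theta/p}$ and $\sqrt{\theta/n}$. Since $j\le\min(p,n)$, the errors $\Xi_1,\Xi_2$ satisfy $\E(\|\Xi_1\|_2+\|\Xi_2\|_2)\le C\sqrt\theta$. Fix an outcome that meets this bound, and set
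\[
\tilde Y=(U\tilde\Sigma+\Xi_1)\tilde\Sigma^{-1}(V\tilde\Sigma+\Xi_2)^T=U\tilde\Sigma V^T+\Xi_1V^T+U\Xi_2^T+\Xi_1\tilde\Sigma^{-1}\Xi_2^T .
\]
This differs from $U\Sigma V^T$ by four matrices of rank at most $j$ and norm $O(\sqrt\theta)$. By concavity of the logarithm, the $i$th pair of columns and $\tilde\sigma_i$ cost $O((p+n)\ln(1+\sigma_i^2/\theta))$ bits.
\end{proof}

\paragraph{Memory}
Between snapshots, the current run of each copy has $g+\pi\le M$. The archive is the code of a matrix with at most $2m$ rows and $\rho\le M$. By Lemmas~\ref{lem:code} and~\ref{lem:size}, each copy occupies $O((m+n)r)$ bits, and its output has rank $O(r)$.

Let $\alpha_t$ be the largest power of two not exceeding the largest entry magnitude seen so far. After adding $\Omega^Ta_ta_t^T\Omega$ to $H$, round its entries to the nearest multiples of $4^{-b}\alpha_t^2/(kmq)$. At the end,
\begin{equation}
\label{eq:H}
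\|H-\Omega^TA^TA\Omega\|_2\le\theta_A .
\end{equation}
Each of the $q^2=O(r^6)$ entries takes $O(b+\log(mnq))=O(r\log(mn))$ bits. This proves the memory bound.

\paragraph{The tolerance stays small}
The output is zero if $A=0$, so assume $\|A\|_F\ge1$. Let $\theta_*$ be the least power of $\Gamma$ that is at least $\theta_A$. The initial tolerance is at most $\theta_*$. Treating the leading $k$ singular values by concavity gives
\begin{equation}
\label{eq:rhoA}
\rho(A,\theta_*)\le k\ln(1+4^b)+k/\epsilon\le2r .
\end{equation}

Consider a modified copy of ADAPT in which every new tolerance is capped at $\theta_*$ and a run with tolerance $\theta_*$ is never ended. The two versions agree unless the tolerance jumps past $\theta_*$, or the run with tolerance $\theta_*$ reaches $g+\pi>M$. Conditionally on the start of that run, Lemma~\ref{lem:size} with $u=6$ and \eqref{eq:rhoA} bound the probability of the second event by $0.01$.

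To bound the first event, consider the runs with tolerance below $\theta_*$. Their tolerances sum to at most $2\theta_*/\Gamma$. Each has $\pi\le M+1$ and $s\le5M+1$, because the threshold $M$ is exceeded only at its last snapshot. Let $X_<$ collect their dictionary rows. Then $\E X_<^TX_<$ is at most $A^TA$ plus a positive semidefinite rounding term of trace at most $CM\theta_*/\Gamma$. By concavity, $\E\rho(X_<,\theta_*)\le2r+CM/\Gamma$. Hence, with probability at least $0.99$,
\[
\rho(X_<,\theta_*)\le200r+CM/\Gamma .
\]

When one of these runs ends, the enlarged archive $Y$ consists of rows of $A$ and of $X_<$, plus an error $E$. The error comes from \eqref{eq:frob} and from earlier uses of Lemma~\ref{lem:code}, all at tolerances below $\theta_*$. Summing geometric series gives $\|E\|_F^2\le CM\theta_*/\Gamma$. By \eqref{eq:rhopert},
\[
\rho(Y,\theta_*)\le404r+CM/\Gamma .
\]
The constants here do not depend on $\Gamma$, so $\Gamma$ can be fixed to make the right side at most $M$. The tolerance then does not jump past $\theta_*$. Each copy therefore agrees with its modified version with probability at least $0.98$.

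Let $A^\circ$ and $X$ have the rows $\hat a_t^T$ and $x_t^T$ of a modified copy, before any recoding. When the two versions agree, the output differs from these rows by the sum of the recoding errors. That sum has spectral norm at most $C\sqrt{\theta_*}$.

\paragraph{The subspace}
In the first modified copy, apply Lemma~\ref{lem:step} at each time $t$ with
\[
F=\theta_*I+\sum_{i<t}x_ix_i^T+\frac13\sum_{i>t}a_ia_i^T .
\]
This matrix dominates the matrix $N$ of the current run. Chaining the $m$ inequalities gives
\begin{equation}
\label{eq:inverse}
\E(\theta_*I+X^TX)^{-1}\preceq\big(\theta_*I+\tfrac13A^TA\big)^{-1}.
\end{equation}
Let $P=WW^T$ and $G=\theta_*I+X^TX$. When the versions agree, $\|X(I-P)\|_2^2\le C\theta_*$. Thus $\|G^{1/2}(I-P)\|_2^2\le C\theta_*$, which is equivalent to $I-P\preceq C\theta_*G^{-1}$. By \eqref{eq:inverse}, $\E\tr(A_k^TA_kG^{-1})\le3k$. Outside a further event of probability $0.01$, it follows that $\|A_k(I-P)\|_F^2\le Ck\theta_A$. The matrices $A-A_k$ and $A_k$ have orthogonal column spaces, so
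\begin{equation}
\label{eq:span}
\|A-A_kP\|_F^2\le\|A-A_k\|_F^2+Ck\theta_A .
\end{equation}

\paragraph{The right factor}
For fixed matrices $Y_1,Y_2$, four-wise independence gives~\cite{cw}
\[
\E\|Y_1\Omega\Omega^TY_2-Y_1Y_2\|_F^2\le(2/q)\|Y_1\|_F^2\|Y_2\|_F^2 .
\]
The matrix $W$ is independent of $\Omega$ and has $O(r)$ columns, and $1/\epsilon\le r$. Put $\alpha=\|A(I-P)\|_F$. With probability at least $0.98$,
\[
\|W^T\Omega\Omega^TW-I\|_2\le1/2\qquad\text{and}\qquad\|A(I-P)\Omega\Omega^TW\|_F\le\epsilon\alpha/2 .
\]
Then $\|R\|_2^2\le2$, and $Z=A\Omega R$ satisfies $\|Z-AW\|_F\le\epsilon\alpha$.

Let $J$ and $J_*$ project onto the $k$ leading eigenvectors of $R^THR$ and of $W^TA^TAW$, and put $\beta=\|AW(I-J_*)\|_F$. The least squared error of a rank-$k$ matrix with rows in the range of $P$ is $\alpha^2+\beta^2$, so this quantity is bounded by \eqref{eq:span}. By \eqref{eq:H}, $\|Z(I-J)\|_F^2\le\|Z(I-J_*)\|_F^2+4k\theta_A$. Therefore
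\begin{align*}
\|A-AVV^T\|_F^2&=\alpha^2+\|AW(I-J)\|_F^2\le\alpha^2+\Big(\epsilon\alpha+\sqrt{(\beta+\epsilon\alpha)^2+4k\theta_A}\Big)^2\\
&\le(1+C\epsilon)(\alpha^2+\beta^2)+Ck\theta_A\le\|A-A_k\|_F^2+Ck\theta_A .
\end{align*}

\paragraph{The left factor}
In the second modified copy, each tolerance is used by at most one run. Apply Theorem~\ref{thm:spq} conditionally on the start of that run. Ending a run early only removes rows of the error. Summing over tolerances gives $\E(A-A^\circ)^T(A-A^\circ)\preceq10\theta_*I$. This copy is independent of $V$, so $\E\|(A-A^\circ)V\|_F^2\le10k\theta_*$. When the versions agree, and outside a further event of probability $0.01$, adding the recoding errors gives $\|(A-\tilde A)V\|_F^2\le Ck\theta_A$.

The failure probabilities sum to at most $0.08$. Otherwise,
\[
\|A-\tilde AVV^T\|_F^2=\|A-AVV^T\|_F^2+\|(A-\tilde A)V\|_F^2\le\|A-A_k\|_F^2+Ck\theta_A .
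\]
By \eqref{eq:thetaA}, adjusting $\epsilon$ and $b$ by constants gives \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:det}}
\label{sec:proofdet}

Again assume $\|A\|_F\ge1$. At step $t$, define $W_t=\diag(U,1)O\Psi$ and $D_t=\sqrt{\delta_t}\,V^T$. Before rounding,
\begin{subequations}
\begin{align}
[UB;a_t^T]&=U'B'+W_tD_t,\label{eq:fd1}\\
\diag(UU^T,1)&=U'U'^T+W_tW_t^T,\label{eq:fd2}\\
B^TB+a_ta_t^T&=B'^TB'+D_t^TD_t .\label{eq:fd3}
\end{align}
\end{subequations}
Each $W_t$ is padded with zero rows as later snapshots arrive. Let $D$ stack the $D_t$, and put $\Lambda=\sum_t\delta_t$ and $e=\eta\sum_t\tau_t$. Then $\|D\|_2^2\le\Lambda$ and $\|D\|_F^2=(\ell+1)\Lambda$.

Rounding changes $U'$ by at most $\eta$ in Frobenius norm. By \eqref{eq:fd2} and induction, after step $t$,
\[
UU^T+\sum_{i\le t}W_iW_i^T\preceq(1+4t\eta)I\preceq2I .
\]
The rows of $B'$ are orthogonal and sorted by norm. The rounded factors therefore satisfy $\|(U-U')B'\|_F\le\eta\tau_t$ and $\|B-B'\|_F\le\eta\tau_t$, so rounding changes the product by at most $3\eta\tau_t$. By \eqref{eq:fd1}, the final $A-UB$ equals $\sum_tW_tD_t$ plus a matrix of Frobenius norm at most $3e$. Hence
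\begin{equation}
\label{eq:fdleft}
\|(A-UB)\hat V\|_F\le\sqrt{2k\Lambda}+3e .
\end{equation}

By \eqref{eq:fd3} and the triangle inequality, every orthogonal projector $\Pi$ satisfies
\begin{equation}
\label{eq:track}
\Big|\,\|A\Pi\|_F-\big(\|B\Pi\|_F^2+\|D\Pi\|_F^2\big)^{1/2}\Big|\le e .
\end{equation}
The same holds for every prefix of the stream, before or after rounding. Let $\Pi_*$ project onto the complement of the $k$ leading right singular vectors of $A$. Put $\zeta=\|A-A_k\|_F$ and $\omega=\zeta+2^{-b}\|A\|_F$. Applying \eqref{eq:track} with $\Pi_*$ and with $I$ gives $\tau_t\le4(\omega+e)$. Thus $e\le4m\eta(\omega+e)$, and so $e\le\epsilon\omega$. Also $(\ell+1-k)\Lambda\le\|D\Pi_*\|_F^2\le(\zeta+e)^2$, so $k\Lambda\le4\epsilon\omega^2$.

Since $\|B(I-\hat V\hat V^T)\|_F\le\|B\Pi_*\|_F$ and $\|D\|_F^2\le\|D\Pi_*\|_F^2+k\Lambda$, two further uses of \eqref{eq:track} give
\[
\|A(I-\hat V\hat V^T)\|_F\le e+\big((\zeta+e)^2+k\Lambda\big)^{1/2}.
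\]
Adding the squares of this bound and \eqref{eq:fdleft} gives $\|A-\hat A\|_F^2\le\zeta^2+C\epsilon\omega^2$. This is \eqref{eq:goal} after $\epsilon$ is divided by a constant.

The first $k$ rows of $B'$ have norm at most $2^b\tau_t$, and the others have norm at most $\tau_t$. Since $\log(\ell/\eta)=O(\log m)$, they cost $O(n(b+\log m))$ and $O(n\log m)$ bits each, respectively. The entries of $U$ are bounded by $2$, so its columns obey the same bounds with $m$ in place of $n$. \qed

\subsection{Proof of Theorem~\ref{thm:detlower}}
\label{sec:proofdetlower}

Marton's inequality~\cite{marton} is used in the following form. Let $\nu$ be a distribution on $\{\pm1\}^d$ whose relative entropy with respect to the uniform distribution is $\kappa$. Then $\nu$ and the uniform distribution have a coupling with expected Hamming distance at most $\sqrt{d\kappa/2}$.

\begin{lemma}
\label{lem:hide}
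For every $\gamma\in(0,1/2)$ there are an integer $K\ge4$ and a number $c'>0$ with the following property. Let $\ell,L\ge1$, $T=K^L$ and $\mu=TLn$. Suppose that a deterministic single-pass algorithm on $T\ell\times n$ matrices has $S\le c'\ell nL$ bits and outputs an orthogonal projector $P$ of rank at most $k$. Then there is a random input $A$, with integer entries in $[-L,L]$, such that
\[
(1-\gamma)\ell\mu\le\E\|A\|_F^2\le\ell\mu,\qquad\E\|A-A_\ell\|_F^2\le\gamma\ell\mu,\qquad\E\|AP\|_F^2\le Ck\mu\Big(\frac1L+\frac\ell n\Big).
\]
\end{lemma}

\begin{proof}
Two random streams are built. The \emph{reference} stream has no dominant subspace. The \emph{aligned} stream nearly repeats one block, but each of its blocks has the same joint law with the final state as in the reference stream.

\medskip\noindent\emph{Step 1: the reference stream.}
Take a complete $K$-ary tree of depth $L$, with leaves $t=1,\dots,T$ from left to right. Give each internal node $v$ an independent uniform matrix $G_v\in\{\pm1\}^{\ell\times n}$, and put $d=\ell n$. An ancestor $v$ of a leaf $t$ is \emph{expired} at $t$ if $t$ lies in the subtree of the last child of $v$. Otherwise it is \emph{active}. The stream consists of the blocks
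\[
X_t=\sum_{v\text{ active at }t}G_v,\qquad t=1,\dots,T.
\]
Let $Z_t$ be the state after block $t$. For any node $v$, let $Z_v^-$ and $Z_v^+$ be the states just before and just after the blocks below $v$. The \emph{label} $\lambda_v$ consists of $Z_v^-$, $Z_v^+$ and the matrices of the strict ancestors of $v$.

The stacked reference stream is $(J\otimes I_\ell)G$, where $G$ stacks the $G_v$ and the zero-one matrix $J$ records which nodes are active at which leaves. The columns of $J$ at depth $s$ have disjoint supports of size at most $TK^{-s}$. Thus $\|J\|_2^2\le2T$ and $\|J\|_F^2\le TL$. By \eqref{eq:chevet}, however $P$ depends on the stream,
\begin{equation}
\label{eq:flat}
\sum_t\E\|X_tP\|_F^2\le Ck(Tn+TL\ell)=Ck\mu\Big(\frac1L+\frac\ell n\Big).
\end{equation}

\medskip\noindent\emph{Step 2: most labels carry little information.}
Put $\kappa_v=\mathcal I(G_v;\lambda_v)$. Fix a leaf $t$, and let $v_1,\dots,v_j$ be its expired ancestors in order of increasing depth. Let $\mathcal C_i$ be the collection of all node matrices other than $G_{v_i},\dots,G_{v_j}$. The chain rule gives
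\[
\sum_{i}\mathcal I(G_{v_i};Z_t\mid\mathcal C_i)\le S\ln2 .
\]
No block after $t$ involves a matrix that is expired at $t$. Hence $Z_{v_i}^+$ is a function of $(Z_t,\mathcal C_i)$. The rest of $\lambda_{v_i}$ is a function of $\mathcal C_i$. Since $G_{v_i}$ is independent of $\mathcal C_i$,
\[
\kappa_{v_i}\le\mathcal I(G_{v_i};Z_t,\mathcal C_i)=\mathcal I(G_{v_i};Z_t\mid\mathcal C_i).
\]
For a uniform leaf, the ancestor at depth $s$ is uniform, and it is expired with probability $1/K$ independently of its identity. Let $\bar\kappa_s$ be the average of $\kappa_v$ over depth $s$. Averaging over $t$ gives
\begin{equation}
\label{eq:info}
\sum_{s=0}^{L-1}\bar\kappa_s\le KS\ln2 .
\end{equation}

\medskip\noindent\emph{Step 3: the aligned stream.}
For an internal node $v$, let $\omega_v$ consist of $\lambda_v$, $G_v$ and the $K-1$ states between consecutive children of $v$. It determines the labels of the children. Condition on $\lambda_v$ and on all matrices outside the subtree of $v$. The matrices in the subtree are then uniform over the assignments that drive the algorithm from $Z_v^-$ to $Z_v^+$. This set depends on $\lambda_v$ only. The conditioning also determines $\omega_w$ for every strict ancestor $w$ of $v$. Consequently, along any path from the root, the law of $\omega_v$ given the data of its ancestors depends on $\lambda_v$ only.

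Now draw the root label from its reference law. Independently, draw uniform matrices $U_0,\dots,U_{L-1}\in\{\pm1\}^{\ell\times n}$, one for each depth. Proceed downward, using fresh randomness at each node $v$ of depth $s$:
\begin{enumerate}
\item[(a)] Take Marton's coupling between the uniform law and the reference law of $G_v$ given $\lambda_v$. Draw $G_v$ from this coupling, conditionally on its uniform component being $U_s$.
\item[(b)] Draw the rest of $\omega_v$ from its reference law given $(\lambda_v,G_v)$.
\end{enumerate}
Define the blocks $X_t$ from these matrices as before, and let $A$ stack them.

The matrix $U_s$ is independent of everything drawn at smaller depths. Hence the data along any single path from the root have exactly their reference law. This has two consequences. First, at every leaf the block $X_t$ almost surely drives the algorithm from $Z_t^-$ to $Z_t^+$, because this is a property of the leaf's label. Consecutive leaves share their boundary state, so the algorithm run on $A$ ends in the final state recorded in the root label. Second, each pair $(X_t,P)$ has its reference law. Therefore \eqref{eq:flat} holds for $A$, and $\E\|A\|_F^2=(1-1/K)\ell\mu$.

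\medskip\noindent\emph{Step 4: the aligned blocks are nearly equal.}
Let $\bar G_s$ be the average of $G_v$ over depth $s$, and let $\langle\cdot,\cdot\rangle$ be the Frobenius inner product. The expected relative entropy of the law of $G_v$ given $\lambda_v$ is $\kappa_v$. Marton's and Jensen's inequalities give
\begin{equation}
\label{eq:diag}
\E\langle\bar G_s,U_s\rangle\ge d-\sqrt{2d\bar\kappa_s}.
\end{equation}
If $s'<s$, then $\E\langle\bar G_{s'},U_s\rangle=0$ by independence.

Suppose $s'>s$. Fix $v$ at depth $s$, and let $\bar G_{v,s'}$ be the average over its $K^{s'-s}$ descendants at depth $s'$. Given $(U_s,\omega_v)$, each of their matrices has its reference law given $\omega_v$. The conditional mean of $\bar G_{v,s'}$ is therefore the same function $\phi(\omega_v)$ as in the reference stream. There the descendants are independent, so $\E\|\phi(\omega_v)\|_F^2\le dK^{-(s'-s)}$ by Jensen's inequality. The law of $\omega_v$ is the same in both streams. The Cauchy--Schwarz inequality and averaging over $v$ give
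\begin{equation}
\label{eq:off}
|\E\langle\bar G_{s'},U_s\rangle|\le dK^{-(s'-s)/2}.
\end{equation}

Let $V=\sum_sU_s$, so that $\E\|V\|_F^2=dL$. The mean block is $\bar X=(1-1/K)\sum_s\bar G_s$. By \eqref{eq:info}, \eqref{eq:diag} and \eqref{eq:off},
\[
\E\langle\bar X,V\rangle\ge(1-1/K)(1-\beta)dL,\qquad\beta=\sqrt{\frac{2KS\ln2}{dL}}+\frac1{\sqrt K-1}.
\]
Expanding the square,
\[
\frac1T\sum_t\E\|X_t-V\|_F^2=(1-1/K)dL+dL-2\,\E\langle\bar X,V\rangle\le(1/K+2\beta)dL .
\]
Choose $K$, and then $c'$, so that $1/K+2\beta\le\gamma$. The matrix that stacks $T$ copies of $V$ has rank at most $\ell$. Hence $\E\|A-A_\ell\|_F^2\le\gamma TdL=\gamma\ell\mu$.
\end{proof}

To deduce the theorem, let $P$ be the projector that is output, or the projector onto the row space of $\hat A$. In both cases
\begin{equation}
\label{eq:proj}
\|A-\hat A\|_F^2\ge\|A\|_F^2-\|AP\|_F^2 .
\end{equation}
Given $\ell$, take $L=\lfloor\log_K(m/\ell)\rfloor$ and precede the stream by $m-T\ell$ zero rows.

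For part (i), take $\gamma=1/10$ and $\ell=\lfloor k/(4\epsilon)\rfloor\ge k$, and suppose $S\le c'\ell nL$. Since $4^{-b}\le\epsilon$, accuracy and \eqref{eq:proj} imply
\begin{equation}
\label{eq:capture}
\|AP\|_F^2\ge\|A_k\|_F^2-2\epsilon\|A\|_F^2 .
\end{equation}
Also $\|A_k\|_F^2\ge(k/\ell)\|A_\ell\|_F^2$. Lemma~\ref{lem:hide} then gives
\[
\E\|AP\|_F^2\ge(1-2\gamma)k\mu-2\epsilon\ell\mu\ge0.3\,k\mu .
\]
This contradicts the last bound of the lemma when $L$ and $n/\ell$ are large, which \eqref{eq:standing} ensures. Thus $S>c'\ell nL\ge c(kn/\epsilon)\log(m\epsilon/k)$.

For part (ii), apply the lemma with $\ell=k$ and with $\gamma/4$ in place of $\gamma$. If $C_\gamma$ is large enough, then
\[
\E\big(\|A-A_k\|_F^2+\|AP\|_F^2\big)\le\tfrac12\gamma k\mu<\gamma\,\E\|A\|_F^2 .
\]
Some realization therefore has $\|A-A_k\|_F^2+\|AP\|_F^2<\gamma\|A\|_F^2$, and \eqref{eq:proj} completes the proof. \qed

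\subsection{Proof of Theorem~\ref{thm:randlower}}
\label{sec:proofrandlower}

\paragraph{The term in $b$}
Fill $k$ rows or $k$ columns, whichever are longer, with $D=k\max(m,n)$ independent uniform entries from $\{1,\dots,2^b\}$. Set the other entries to zero. Then \eqref{eq:goal} requires $\|A-\hat A\|_F^2\le D$. Some fixing of the random bits succeeds on $9/10$ of these inputs and has at most $2^S$ outputs. A ball of radius $\sqrt D$ in $\R^D$ contains at most $2^{CD}$ integer points. Hence $S\ge D(b-C)$.

\paragraph{The term in $1/\epsilon$}
Let $\ell=k\lfloor1/(50\epsilon)\rfloor$, and split $\{1,\dots,\ell\}$ into groups of size $k$. Let $N$ be a perfect square between $\max(m,n)/8$ and $\max(m,n)/2$. Let $X\in\{\pm1\}^{\ell\times N}$ be uniform. For a group $Q$, let $X_Q$ and $I_Q$ be the corresponding rows of $X$ and $I_\ell$. The inputs below are padded with zeros. They satisfy $2\epsilon\|A\|_F^2\le8\epsilon\ell N\le0.16\,kN$. With probability at least $0.8$, the compressor succeeds and $\|X\|_2^2\le2N$. Assume both events.

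If $n\ge m$, feed the rows of $[\sqrt NI_\ell,X]$, followed by two copies of $[\sqrt NI_Q,0]$. For each $i\in Q$, the three rows that involve coordinate $i$ have squared spectral norm $(2+\sqrt2)N$. Thus $\|A_k\|_F^2\ge(2+\sqrt2)kN$. Let $W$ be an orthonormal basis of the row space of $\hat A$, and let $W_X$ be its rows that correspond to the columns of $X$. The columns of $A$ in $Q$, and the columns outside $Q$, each form a matrix of squared norm at most $3N$. Expanding according to this split gives
\[
\|AW\|_F^2\le3kN+2\sqrt{kN}\,\|X_QW_X\|_F .
\]

If $m>n$, feed the rows of $X^T$, followed by two copies of $\sqrt NI_Q$. The columns in $Q$ show that $\|A_k\|_F^2\ge3kN$. Let $W$ be an orthonormal basis of the column space of $\hat A$, and let $W_X$ be its first $N$ rows. The two parts of the stream each have squared norm at most $2N$, so
\[
\|W^TA\|_F^2\le2kN+2\sqrt{2kN}\,\|X_QW_X\|_F .
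\]

In either case, \eqref{eq:capture} or its transpose gives $\|X_QW_X\|_F^2\ge kN/64$. Hence $\E\|X_QW_X\|_F^2\ge kN/80$.

For a fixed contraction $W_X$ with at most $k$ columns, comparison with Gaussian variables gives $\E\exp(\|X_QW_X\|_F^2/4)\le2^{k^2/2}$. Let $Z$ be the state after the part of the stream that contains $X$, and let $\mathcal R$ be the random bits. For each $Q$, the matrix $W_X$ is a function of $(Z,\mathcal R)$. The variational formula for relative entropy gives
\[
\mathcal I(X_Q;Z\mid\mathcal R)\ge kN/320-k^2\ge ckN .
\]
The $\ell/k$ matrices $X_Q$ are independent, so these informations sum to at most $S\ln2$. Thus $S\ge c\ell N\ge ck(m+n)/\epsilon$. Together with the bound $S\ge D(b-C)$, this proves the theorem. \qed

\section{Conclusions}
\label{sec:conc}

For large matrices, this work determines the number of bits that a single-pass low-rank compressor must carry between snapshots. With randomization and fixed $\epsilon$, that number is within a constant factor of the worst-case size of the compressed result. Without randomization, and with $m\le n$, the term $1/\epsilon$ is multiplied by $\log m$. Frequent directions with suitable rounding attains this bound. The difference between deterministic and randomized sketches, which does not appear in the known word counts, thus lies in the precision at which the sketch must be held.

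Several questions remain. For $m$ much larger than $n$, the deterministic upper and lower bounds differ by a factor of up to $\log m$. The term $r^7\log(mn)$ in Theorem~\ref{thm:rand} may be removable. The analysis assumes exact arithmetic within an update and does not count temporary storage. The constants are large, and no numerical experiments were carried out. A finite-precision implementation of SPQ, combined with the coarse grid sketches of~\cite{dd}, would test whether the savings appear on simulation data.

\end{document}
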